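# A Doubly Exponential Lower Bound for the Core-Guided Automata Learner $L^{\mathrm{IndA}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *incomplete teacher* lets a learner search for any one of many acceptable regular languages, such as a separator or an inductive invariant. The algorithm $L^{\mathrm{IndA}}$ of Stan, Pommellet and Jacquot performs this search with one observation table and one SAT instance. It needs at most $n-1$ UNSAT core refinements when an $n$-state solution exists. We determine the worst-case cost of these refinements, for the published SAT encoding and any fixed alphabet of at least two letters. We construct three families of separation problems, given by DFAs of size polynomial in $n$ and having an $n$-state solution, on which every run respectively (1) stores all words shorter than $n$ as prefixes, (2) makes $2^{2^{\Omega(n)}}$ distinct validity queries, and (3) returns a language that needs $2^{\Omega(n)}$ states. These bounds are tight up to the hidden constants, and hold whichever models, cores and counterexamples are returned. With possibly larger input DFAs, the last two hold for every deterministic rule that selects new prefixes from the core by looking only at prefix sets and closure clauses. Finally, we show that one cardinality constraint lowers the number of distinct validity queries to $2^{O(n\log n)}$ and makes the output minimal.

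## 1 Introduction

Many verification tasks ask for a regular language that is only partly specified. In *regular language separation*, any language that contains $L_1$ and avoids $L_2$ will do. In *regular model checking* (RMC), any regular inductive invariant proves safety. *Active automata learning* [1] applies to these tasks if the teacher may leave some membership queries unanswered. The learner must then decide how to search among the completions of its data.

Stan, Pommellet and Jacquot [9] leave this search to a single incremental SAT instance. Their algorithm $L^{\mathrm{IndA}}$ keeps a set $P$ of prefixes and asks the solver for any automaton that fits the data and has its states in $P$. When none is left, an UNSAT core determines which prefixes to add. They prove that $n-1$ such *refinements* suffice if some solution has $n$ states, and their prototype outperforms an earlier forking learner on a separation benchmark. However, the number of refinements says little about the work done between them.

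*Example 1.* Let $\Sigma=\{0,1\}$, $L_1=\{(01)^8\}$ and $L_2=\Sigma^{\le 2}$. The words of length at least $3$ form a separator with four states. We will see that every run of $L^{\mathrm{IndA}}$ ends with all fifteen words of $\Sigma^{\le3}$ in $P$.

A large set $P$ is costly because the learner cannot extend it before refuting *every* automaton with states in $P$. If $P$ has exponential size, there are doubly exponentially many such automata. One may hope that well-chosen counterexamples refute them in bulk, or that a more careful use of the cores keeps $P$ small. We show that both hopes fail in the worst case.

**Our contributions.** We work with the clauses published in [9], over a fixed alphabet of at least two letters. We first show that every core can be forced to contain every closure clause. As a result, the bound of $n-1$ refinements and the largest possible set of prefixes are attained together (Sec. 3).

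Our main result is a family of separation problems on which every run makes $2^{2^{\Omega(n)}}$ validity queries, although an $n$-state separator exists and $L_1,L_2$ have DFAs with $O(n^2)$ states. A variant forces an output with $2^{\Omega(n)}$ states. Except for the size of the input DFAs, both results extend to all deterministic rules that select prefixes from the closure clauses of the cores (Sec. 4). We then show that bounding the size of the basis removes one exponential and yields a minimal automaton (Sec. 5). Full proofs are in the appendices.

### 1.1 Related Work

Stan et al. [9] remark that $P$ might grow exponentially and that their output need not be minimal. They give no instance forcing either behaviour and no bound on the number of queries.

Moeller et al. [7] use UNSAT cores to extend a worklist of tables, and obtain a minimal separator. Neider and Jansen [8] use a solver to find a smallest DFA that fits the data. Laumen et al. [6] also increase a state bound step by step, and prove that $2^{(k-1+o(1))n\log n}$ validity queries suffice over $k$ letters. Our lower bound is exponentially larger than this upper bound.

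Chen et al. [3, Thm. 2] learn an invariant in at most $s$ iterations when the reachable configurations have an $s$-state DFA. Their method needs $O(n^2)$ iterations on our main family (Sec. 4.5).

Angluin [2] and Feldman et al. [4] prove superpolynomial lower bounds for learning from equivalence queries and for black-box invariant inference, respectively. We borrow from [2] the idea of a large family of candidates of which each counterexample refutes very few. Their bounds concern whole classes of learners facing an adversarial teacher. Ours concerns one design, but holds for every teacher and exceeds the cost $2^{O(n\log n)}$ of trying all DFAs in order of size. We know of no earlier lower bound for $L^{\mathrm{IndA}}$.

Kupferman et al. [5] study certificates showing that no separator has a given number of states. We bound from below the number of examples needed to show that no separator has its access words in a given set. The forbidden factors that we use come from the classical Zimin words [10], also known through the ruler sequence.

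## 2 Preliminaries

### 2.1 Regular languages

We fix an alphabet $\Sigma$ of size $k\ge2$. Hidden constants depend only on $k$. Let $\tau$ be a word in which each letter occurs exactly once. We write $\Sigma^{\le r}$ for the words of length at most $r$, $[i..j]$ for an interval of integers, and $\gamma^\omega$ for the infinite repetition of a word $\gamma$.

All DFAs are complete. For a language $H$, we write $u\equiv_H v$ if $us\in H\leftrightarrow vs\in H$ for all words $s$. The *index* of $H$ is the number of classes of $\equiv_H$, which is the size of its minimal DFA.

A *tree* is a finite, non-empty, prefix-closed set of words. A tree $Q$ *covers* $H$ if every class of $\equiv_H$ meets $Q$.

### 2.2 Incomplete teachers

In the IdMAT framework [9], the learner must find a regular language in a class of *targets*. A *membership query* on a word returns $1$, $0$, or a blank. A blank may come with *inductive pairs* $(u,w)$, each meaning that a target containing $u$ contains $w$. The answers $0$ and $1$ and the pairs are true of all targets.

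A *validity query* submits a regular language $H$ to a function $\mathtt{VAL}$, which accepts $H$ if it is a target and otherwise returns a counterexample. We count validity queries without repetition, as if the answers were cached.

Our lower bounds only need the *separation teacher* of two disjoint regular languages $L_1,L_2$. Its targets are the *separators*, the regular languages that contain $L_1$ and are disjoint from $L_2$. It answers $1$ on $L_1$, $0$ on $L_2$, and a blank without pairs elsewhere. Its counterexample to $H$ is a word of $(L_1\setminus H)\cup(L_2\cap H)$.

### 2.3 The algorithm $L^{\mathrm{IndA}}$

**Data structures.** The learner keeps a tree $P$ of prefixes and a set $S$ of suffixes, both initially $\{\varepsilon\}$. It queries all *cells*, that is, all words of $(P\cup P\Sigma)S$. For a cell $w$, let $\nu(w)$ be the answer if it is $0$ or $1$, and a variable $x_w$ otherwise.

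Variable $b_p$ puts $p$ in the *basis*, and variable $e_{p,a,q}$ makes $q$ the $a$-successor of $p$. The set of clauses $\mathcal C_{P,S}$ is as follows [9, App. A], where $p,q,q'\in P$, $a\in\Sigma$, and $<$ is a total order on words.

| Name | Formula | Condition |
|---|---|---|
| basis | $b_\varepsilon$, and $b_{pa}\to b_p$ | $pa\in P$ |
| reach | $b_{pa}\to e_{p,a,pa}$ | $pa\in P$ |
| congr | $e_{p,a,q}\to(\nu(pas)\leftrightarrow\nu(qs))$ | $q\ne pa$, $s\in S$ |
| det | $e_{p,a,q}\to\neg e_{p,a,q'}$ | $q<q'$ |
| $\mathrm{clos}_{p,a}$ | $b_p\to\bigvee_{q\in P}e_{p,a,q}$ | |
| succ | $e_{p,a,q}\to b_q$ | |
| sharp | $b_{pa}\wedge b_q\to\neg e_{p,a,q}$ | $pa\in P$, $q<pa$ |
| ind | $x_u\to x_w$ | $(u,w)$ a recorded pair |

The sharp clauses follow from reach and det, so they do not force two basis rows to differ on $S$. The termination proof of [9] uses this freedom too, since its basis is distinguished by a target and not necessarily by $S$.

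A model defines a DFA whose states are the words of the basis. Its transitions are given by $e$, and a state $p$ accepts if $\nu(p)$ is true. Each basis word leads to the state it names. Hence the language of this DFA, the *hypothesis*, is covered by $P$.

**The learning loop.** The algorithm proceeds in *rounds* $r=0,1,\dots$, and $P_r$ denotes the value of $P$ in round $r$. While $\mathcal C_{P,S}$ has a model, the learner submits its hypothesis. It stops if the hypothesis is valid, and otherwise adds suffixes of the counterexample to $S$.

When $\mathcal C_{P,S}$ becomes unsatisfiable, the solver returns a *core*, meaning an unsatisfiable subset, minimal or not. Let $K_r$ be the set of words $pa$ such that $\mathrm{clos}_{p,a}$ is in this core. The round ends with the *refinement* $P_{r+1}=P_r\cup K_r$.

**Runs.** We assume only two things about counterexample analysis. It adds nothing but suffixes of the counterexample (of its two words, if it is a pair), and it adds at least one new suffix. The analysis of [9] qualifies, because by [9, Thms. 2 and 3] the current model does not extend to the updated clauses.

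The phrase *every run* ranges over all such analyses, all functions $\mathtt{VAL}$, all models and all cores. Every round is finite: a fixed $P$ allows finitely many hypotheses, hence finitely many counterexamples and suffixes.

**Theorem 1 ([9, Thm. 4]).** *If a target has index $n$, then $L^{\mathrm{IndA}}$ stops after at most $n-1$ refinements.*

A refinement increases the depth of $P$ by at most one, and at most $2^NN^{kN}$ languages have index at most $N$. This gives the upper bounds that we will match.

**Corollary 1.** *If a target has index $n$, then $L^{\mathrm{IndA}}$ keeps $P\subseteq\Sigma^{\le n-1}$, returns a DFA with fewer than $k^n$ states, and makes $2^{O(nk^n)}$ validity queries.*

## 3 Uninformative UNSAT Cores

### 3.1 Partial hypotheses

A language is *consistent with the table* if it contains every cell answered $1$, contains no cell answered $0$, and respects the recorded pairs. Every target is consistent with the table. All the valuations that we use come from the next lemma.

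**Lemma 1 (Appendix A.1).** *Let $T$ be consistent with the table and let $B\subseteq P$ be a tree. Let $\delta$ be a partial function from $B\times\Sigma$ to $B$ such that $\delta(p,a)=pa$ whenever $pa\in B$, and $\delta(p,a)\equiv_T pa$ whenever $\delta(p,a)$ is defined. Then some valuation with basis $B$ satisfies all of $\mathcal C_{P,S}$, except the clauses $\mathrm{clos}_{p,a}$ with $p\in B$ and $\delta(p,a)$ undefined.*

### 3.2 Forcing a clause into every core

**Definition 1.** The *funnel* of $(p,a)$ is the partial automaton whose states are the prefixes of $p$, with initial state $\varepsilon$. Letter $c$ leads from $q$ to $qc$ if $qc$ is a prefix of $p$. The $a$-transition of $p$ is undefined. All other transitions lead to $p$.

A word $w$ *escapes with remainder* $w'$ if $w=w_0aw'$ and the run on $w_0$ is defined and ends in $p$.

Intuitively, a funnel sends long words through its one missing transition, after which the clauses no longer restrict their runs.

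**Lemma 2 (Appendix A.2).** *Consider the funnel of $(p,a)\in P\times\Sigma$ and the separation teacher of $L_1,L_2$.*

1. *If $u$ is not a proper prefix of $p$ and $u'$ contains $a$, then every word starting with $uu'$ escapes. Its remainder is obtained by deleting a prefix of $uu'$.*
2. *Suppose that, for some language $T$, every word of $L_1$ and no word of $L_2$ escapes with a remainder in $T$. Then, whatever $S$ is, every core of $\mathcal C_{P,S}$ contains $\mathrm{clos}_{p,a}$.*

*Example 2.* In Example 1, take $P=\Sigma^{\le2}$, $p=11$ and $a=1$. The word $(01)^8$ jumps to $p$ on its first letter and escapes with remainder $(01)^7$. No word of $L_2$ has so long a remainder. Thus every core asks for the prefix $111$, although no word of $L_1\cup L_2$ starts with it.

**Theorem 2 (Appendix A.3).** *Let $n\ge2$, $L_1=\{\tau^{2n}\}$ and $L_2=\Sigma^{\le n-2}$. The least index of a separator is $n$. Every run of $L^{\mathrm{IndA}}$ makes exactly $n-1$ refinements and ends with $P=\Sigma^{\le n-1}$.*

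### 3.3 Selection rules

Theorem 2 suggests adding only part of each core to $P$, for instance its shortest or its longest new word. Our main bounds cover these variants as well.

Note that $K_r\not\subseteq P_r$. This follows from Lemma 1 applied to a target, with $B=P_r$ and $\delta(p,a)$ defined only when $pa\in P_r$.

**Definition 2.** A *selection rule* is a function $\rho$ that maps each history $(P_0,K_0),\dots,(P_r,K_r)$ with $K_r\not\subseteq P_r$ to a non-empty subset of $K_r\setminus P_r$. Algorithm $L^{\mathrm{IndA}}_\rho$ adds this subset to $P$ at the end of round $r$. The *published rule* selects all of $K_r\setminus P_r$.

The *blind sequence* of $\rho$ is the sequence of trees it produces when every core contains every closure clause:
$$Q_0=\{\varepsilon\},\qquad Q_{r+1}=Q_r\cup\rho\big((Q_0,Q_0\Sigma),\dots,(Q_r,Q_r\Sigma)\big).$$
It depends only on $\rho$, and $|Q_r|<|Q_{r+1}|\le(k+1)|Q_r|$. For the published rule, $Q_r=\Sigma^{\le r}$.

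## 4 The Lower Bounds

We pick a tree $Q$ of exponential size in the blind sequence and build a separation problem around it. Funnels will force the learner to follow the blind sequence up to $Q$. Separators covered by $Q$ will correspond to periodic words that avoid a set of forbidden factors of our choice.

### 4.1 Embedding automata in a tree

The tree $Q$ may have any shape, and a DFA with basis $Q$ must contain all of its edges. We therefore look for places where transitions can be chosen freely.

Name two distinct letters $0$ and $1$, and let $\mu$ be the morphism defined by $\mu(c)=c0$ for $c\in\Sigma$.

**Definition 3.** A *socket* of a tree $Q$ consists of $k+1$ distinct words of $Q$: a *centre* $v$ and a word $v_c$ for each $c\in\Sigma$. We require that $v_c0\notin Q$, and that $v_c=vc$ whenever $vc\in Q$.

Intuitively, we can let $c$ lead from $v$ to $v_c$, and the $0$-transition of $v_c$ is then free. Reading $\mu(c)$ from a centre can thus lead wherever we want.

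**Definition 4.** An *$\ell$-frame* on $Q$ consists of a choice of the letters $0$ and $1$, together with:

- a word $y\in\Sigma^{3\ell}$ such that the *marker* $Y=\mu(y)$ is a factor of no word of $Q$;
- pairwise disjoint sockets whose centres are partitioned into sets $V_0,\dots,V_\ell$, each of size at least $M=2^\ell(7\ell+k)$.

**Lemma 3 (Appendix B.1).** *For all $\ell$ large enough in terms of $k$:*

1. *every tree $Q$ with $4^\ell\le|Q|<8^\ell$ has an $\ell$-frame, and every blind sequence contains such a tree;*
2. *$\Sigma^{\le3\ell}$ has an $\ell$-frame with $V_j=0^{j-1}1\Sigma^{3\ell-1-j}$ for $j\in[1..\ell]$.*

### 4.2 Encoding forbidden factors

Fix an $\ell$-frame on $Q$ and let $V=V_1\cup\dots\cup V_\ell$. Define two morphisms from $[1..\ell]^*$ to $\Sigma^*$ by
$$g(j)=y\,\tau\,y\,0^{j-1}1\,0^{\ell-j},\qquad h(j)=\mu(g(j)).$$
The words $g(j)$ are distinct and have length $7\ell+k$. The *blocks* $h(j)$ have length $\lambda=14\ell+2k$.

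**Definition 5.** Let $F\subseteq[1..\ell]^*$ be a regular set of words of length at least $2$. The instance $\mathcal I(Q,F)$ is
$$L_1=\bigcup_{j=1}^{\ell}V_j\,h(j),\qquad L_2=(Q\setminus V)\ \cup\ V\,h(F).$$

A separator only has to tell one block from zero or several, which it can do by finding the marker and counting. This remains possible after a funnel has consumed the start of the word, because each block carries a second marker.

**Lemma 4 (Appendix B.2).** *$\mathcal I(Q,F)$ has a separator of index at most $20\ell+2k+1$. If $P\subseteq Q$, then every core of $\mathcal C_{P,S}$ contains every closure clause. In particular, if $Q$ is the term $Q_t$ of the blind sequence of $\rho$, then every run of $L^{\mathrm{IndA}}_\rho$ has $P_r=Q_r$ in each round $r\le t$ that it reaches.*

This small separator is not covered by $Q$, since no word of $Q$ contains the marker. In a separator covered by $Q$, each accepting state has an access word in some $V_j$, so the block $h(j)$ leads from it to an accepting state again. Repeating this step produces a cycle.

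**Lemma 5 (Appendix B.3).** *Let $H$ be a separator of $\mathcal I(Q,F)$ covered by $Q$. There is a non-empty word $\gamma\in[1..\ell]^*$, of length at most the index of $H$, such that $\gamma^\omega$ has no factor in $F$.*

Conversely, the sockets let us realize a given cycle by a DFA that errs only on forbidden factors of that cycle.

**Lemma 6 (Appendix B.4).** *Let $\gamma\in[1..\ell]^*$ have length at most $2^\ell$ and contain every letter of $[1..\ell]$. Let $F_\gamma$ be the set of factors of $\gamma^\omega$ that belong to $F$. On $\mathcal I(Q,F)$, if $P=Q$ and no cell belongs to $V\,h(F_\gamma)$, then $\mathcal C_{P,S}$ is satisfiable.*

### 4.3 Counting validity queries

We forbid two equal letters with only smaller letters between them:
$$F_{\mathrm{qry}}=\bigcup_{j=1}^{\ell}\ j\,[1..j-1]^*\,j .$$
No periodic word avoids $F_{\mathrm{qry}}$, so the learner must refute every hypothesis covered by $Q$. Yet many periodic words have just one forbidden factor. Let
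$$Z_2=\{12,\,21\},\qquad Z_j=Z_{j-1}\cdot j\cdot Z_{j-1}\quad(j\ge3).$$
Then $|Z_j|=2^{2^{j-2}}$. For $z\in Z_{\ell-1}$, the only forbidden factor of $(\ell z)^\omega$ is $\ell z\ell$. Refuting the corresponding DFA takes a counterexample that spells out all of $z$.

*Example 3.* For $\ell=4$, we have $Z_3=\{12312,\,12321,\,21312,\,21321\}$. The only factor of $(412321)^\omega$ in $F_{\mathrm{qry}}$ is $4123214$. It occurs in none of the other three periodic words.

**Theorem 3 (Appendix B.5).** *Let $n$ be large enough in terms of $k$, and let $\ell=\lfloor(n-2k-1)/20\rfloor$. For every selection rule $\rho$, there are regular languages $L_1,L_2$ with a separator of index at most $n$ on which every run of $L^{\mathrm{IndA}}_\rho$ makes at least*
$$2^{2^{\ell-3}}=2^{2^{\,n/20-O(1)}}$$
*validity queries and adds at least as many suffixes to $S$. For the published rule, $L_1$ and $L_2$ can be chosen with index $O(n^2)$.*

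### 4.4 Measuring the output

We now choose forbidden factors that can be avoided, but only with a long period:
$$F_{\mathrm{out}}=\bigcup_{j=1}^{\ell-1}\Big(j\,[1..j-1]^*\,j\ \cup\ [j+1..\ell]\,[1..j-1]^*\,[j+1..\ell]\Big).$$
The learner then never leaves $Q$, and every separator covered by $Q$ is large.

**Theorem 4 (Appendix B.6).** *Let $n$ and $\ell$ be as in Theorem 3. For every selection rule $\rho$, there are regular languages $L_1,L_2$ with a separator of index at most $n$ on which every run of $L^{\mathrm{IndA}}_\rho$ stops and returns a language of index at least $2^{\ell-1}$. For the published rule, $L_1$ and $L_2$ can be chosen with index $O(n^3)$.*

This is a bound on the index, so minimizing the returned DFA does not help. Together with Corollary 1, Theorems 3 and 4 show that $L^{\mathrm{IndA}}$ makes $2^{2^{\Theta(n)}}$ validity queries and returns $2^{\Theta(n)}$ states in the worst case.

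### 4.5 Regular model checking

Consider the system with initial set $L_1$, bad set $L_2$, and the identity as its transition relation. Its regular inductive invariants are the separators of $L_1$ and $L_2$. On this system, the RMC teacher of [9] acts as the separation teacher, apart from trivial pairs $(w,w)$ that every language respects. Theorems 2–4 therefore hold for RMC.

The reachable set of this system is $L_1$. Hence, on the instances of Theorem 3 for the published rule, the algorithm of Chen et al. [3] stops within $O(n^2)$ iterations.

## 5 Bounding the Basis

The proofs above use hypotheses that are far larger than the smallest target. We can exclude them by the familiar device of an increasing state bound [6, 8], while keeping one table and one SAT instance.

**Definition 6.** *Bounded $L^{\mathrm{IndA}}$* solves $\mathcal C_{P,S}$ in round $r$ under the constraint $\sum_{p\in P}b_p\le r+1$. A core is a subset of $\mathcal C_{P,S}$ that is unsatisfiable under this constraint. The refinement is still $P_{r+1}=P_r\cup K_r$, and may now leave $P$ unchanged.

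Intuitively, the progress argument of [9, Lemma 1] only uses a basis of size $r+1$ in round $r$, so it survives the constraint.

**Theorem 5 (Appendix C).** *Consider any IdMAT teacher with a regular target, and let $n$ be the least index of a target. Every run of bounded $L^{\mathrm{IndA}}$ returns an $n$-state DFA, after exactly $n-1$ refinements and at most $2^nn^{kn}$ validity queries.*

## 6 Conclusion and Further Developments

The refinement bound of [9] is exact, and the rounds it counts can take doubly exponentially many queries. No choice of solver, counterexamples, suffixes of counterexamples, or selection rule removes this worst case. A bound on the basis does, and also gives minimal outputs. It does not keep $P$ small: the funnels of round $r$ have at most $r+1$ states, so Theorem 2 also applies to the bounded variant.

Our lower bounds do not cover randomized selection rules, rules that inspect the table, or encodings that force basis rows to differ on $S$. We have not optimized the constant $1/20$. It remains to measure the effect of the cardinality constraint on the benchmarks of [9].

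## A Analyzing the Cores

### A.1 Proof of Lemma 1

Set $b_p=1$ iff $p\in B$. Set $e_{p,a,q}=1$ iff $p\in B$ and $\delta(p,a)=q$. Set $x_w=1$ iff $w\in T$. By consistency, $\nu(w)$ is true iff $w\in T$, for every cell $w$, and the ind clauses hold.

The basis clauses hold because $B$ is a tree. The reach and sharp clauses hold because $\delta(p,a)=pa$ when $pa\in B$. The det and succ clauses hold because $\delta$ is a partial function into $B$. If $e_{p,a,q}=1$, then $pa\equiv_T q$, so $\nu(pas)$ and $\nu(qs)$ agree and congr holds. Finally, $\mathrm{clos}_{p,a}$ holds if $p\notin B$ or $\delta(p,a)$ is defined. ∎

### A.2 Proof of Lemma 2

A run of the funnel stops when it escapes, so a word has at most one remainder.

**Item 1.** Since $u$ is not a proper prefix of $p$, the run on $u$ either follows $p$ to its end or deviates from it. In both cases it enters state $p$. It then stays there until it reads $a$. It therefore escapes at the latest on the first $a$ of $u'$.

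**Item 2.** Let $T'$ be the set of words that escape with a remainder in $T$. It contains $L_1$ and avoids $L_2$, so it is consistent with the table.

Two words that lead to the same state of the funnel are $\equiv_{T'}$-equivalent, and each state $q$ is reached by the word $q$. Hence Lemma 1 applies to $T'$ with the states and transitions of the funnel. It shows that $\mathcal C_{P,S}\setminus\{\mathrm{clos}_{p,a}\}$ is satisfiable, so every core contains $\mathrm{clos}_{p,a}$. ∎

### A.3 Proof of Theorem 2

The set $T$ of words of length at least $n-1$ is a separator of index $n$. Every separator is non-empty and its shortest word has length at least $n-1$, so its index is at least $n$.

We show by induction that, for $r\le n-1$, every run reaches round $r$ with $P_r=\Sigma^{\le r}$. This holds for $r=0$. Assume it holds for some $r\le n-2$.

A non-empty language covered by $P_r$ contains a word of $P_r$, and $P_r\subseteq L_2$. Thus no hypothesis of round $r$ is valid, and the round ends with a core.

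Let $(p,a)\in P_r\times\Sigma$. By Lemma 2(1) with $u=\tau^{n-1}$ and $u'=\tau$, the word $\tau^{2n}$ escapes with a remainder of length at least $kn$, which lies in $T$. No word of $L_2$ has a suffix in $T$. By Lemma 2(2), $K_r=P_r\Sigma$, so $P_{r+1}=\Sigma^{\le r+1}$.

By Theorem 1, round $n-1$ is the last one. ∎

## B Proving the Lower Bounds

### B.1 Proof of Lemma 3

**Item 1.** The first term of a blind sequence with at least $4^\ell$ words has fewer than $(k+1)4^\ell$ words. This is at most $8^\ell$ for large $\ell$.

Now let $Q$ be a tree of size $N$ with $4^\ell\le N<8^\ell$. As $k\ge2$, some letter ends at most $N/2$ words of $Q$. Call it $0$, and call any other letter $1$.

*The marker.* Since $Q$ is prefix-closed, each factor of a word of $Q$ is a suffix of a word of $Q$. There are thus at most $N$ such factors of length $6\ell$. There are $k^{3\ell}>N$ words $\mu(y)$ with $y\in\Sigma^{3\ell}$, so one of them is not such a factor.

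*The sockets.* Let
$$X=\{u\in Q\mid u0\notin Q\},\qquad X'=\{v\in Q\mid vc0\notin Q\text{ for all }c\in\Sigma\}.$$
Each word of $Q$ ending in $0$ excludes at most one word from $X$ and at most one from $X'$. So both sets have size at least $N/2$.

Suppose that $i$ disjoint sockets have been chosen and that $4(k+1)(i+1)\le N$. Let $U$ be the set of their $(k+1)i$ words. At most $2|U|<N/2$ words lie in $U$ or have a one-letter extension in $U$. Choose $v\in X'$ that does neither.

Whenever $vc\in Q$, we have $vc\in X\setminus U$, and we set $v_c=vc$. Since $|X\setminus U|\ge k+1$, the remaining words $v_c$ can be chosen in $X\setminus U$ so that $v$ and all the $v_c$ are distinct. This is a socket disjoint from the previous ones.

We obtain $\lfloor N/(4k+4)\rfloor$ disjoint sockets. Since $N\ge4^\ell$, this number is at least $(\ell+1)M$ for large $\ell$, and we split the centres accordingly.

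**Item 2.** Any $y\in\Sigma^{3\ell}$ works, because $\mu(y)$ is longer than every word of the tree. Each $v\in\Sigma^{3\ell-1}$ is the centre of a socket with $v_c=vc$, and these sockets are disjoint. Keep those with a centre in one of the stated sets $V_j$ or in $V_0=0^\ell\Sigma^{2\ell-1}$. These sets are disjoint, and each has at least $2^{2\ell-1}\ge M$ elements for large $\ell$. ∎

### B.2 Proof of Lemma 4

Let $T$ be the set of words that contain $Y$ and have fewer than $\lambda$ letters after the first occurrence of $Y$. A DFA for $T$ uses $|Y|=6\ell$ states to search for $Y$, then $\lambda$ states to count, and one sink. So $T$ has index at most $20\ell+2k+1$. We need two facts.

**(i)** No suffix of a word of $Q$ is in $T$, because it does not contain $Y$.

**(ii)** Let $v\in V$ and $\alpha\in[1..\ell]^+$. Let $w'$ be obtained from $v\,h(\alpha)$ by deleting a possibly empty prefix of $vY\mu(\tau)$. Then $w'\in T$ iff $|\alpha|=1$.

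To see (ii), note that the first block of $h(\alpha)$ starts with $Y\mu(\tau)Y$, and that $w'$ retains the second of these copies of $Y$. No occurrence of $Y$ ends inside $v$. So the first occurrence of $Y$ in $w'$ ends inside the first block. It is followed by at least $(|\alpha|-1)\lambda$ and fewer than $|\alpha|\lambda$ letters, which proves (ii).

Words of $F$ have length at least $2$. Hence (i), and (ii) with nothing deleted, show that $T$ is a separator. In particular, $L_1$ and $L_2$ are disjoint.

Now let $P\subseteq Q$ and consider the funnel of $(p,a)\in P\times\Sigma$. For $v\in V$, the word $vY$ is not in $Q$, so it is not a prefix of $p$. The word $\mu(\tau)$ contains $a$. By Lemma 2(1), each word $v\,h(\alpha)$ with $\alpha\ne\varepsilon$ escapes with a remainder of the form considered in (ii).

By (i) and (ii), every word of $L_1$ and no word of $L_2$ escapes with a remainder in $T$. By Lemma 2(2), every core contains $\mathrm{clos}_{p,a}$.

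The last claim follows by induction on $r$, since a round $r<t$ with $P_r=Q_r\subseteq Q$ can only produce $K_r=Q_r\Sigma$. ∎

### B.3 Proof of Lemma 5

Let $\mathcal A$ be the set of classes of $\equiv_H$ contained in $H$. It is non-empty because $L_1\ne\emptyset$. Each $C\in\mathcal A$ contains a word $v_C\in Q$. Since $Q\setminus V\subseteq L_2$, we have $v_C\in V_{j(C)}$ for some $j(C)\in[1..\ell]$.

The word $v_C\,h(j(C))$ is in $L_1$, so its class $f(C)$ is in $\mathcal A$. As $\equiv_H$ is a right congruence, appending $h(j(C))$ to any word of $C$ gives a word of $f(C)$.

The map $f$ has a cycle $C_0,\dots,C_{d-1}$ with $1\le d\le|\mathcal A|$. Let $\gamma=j(C_0)\cdots j(C_{d-1})$. If $\alpha$ is a factor of $\gamma^\omega$ starting at a position congruent to $i$ modulo $d$, then $v_{C_i}h(\alpha)\in H$. Since $H$ avoids $V\,h(F)$, we get $\alpha\notin F$. ∎

### B.4 Proof of Lemma 6

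**A cyclic automaton.** Write $\gamma=\gamma_0\cdots\gamma_{d-1}$. Let $D$ be the automaton over $\Sigma$ made of a cycle of length $d(7\ell+k)$ that spells $g(\gamma)$, and of a rejecting sink that receives all other transitions. Its accepting states are $q_0,\dots,q_{d-1}$, where $q_i$ is the state at which $g(\gamma_i)$ begins. Let $\delta_D$ be its transition function.

The words $g(j)$ are distinct and have equal length. So $D$ accepts $g(\alpha)$ from $q_i$ iff $\alpha$ is a prefix of $\gamma_i\gamma_{i+1}\cdots$, with indices taken modulo $d$.

For each $j\in[1..\ell]$, the set $\{q_i\mid\gamma_i=j\}$ is non-empty and has at most $M$ elements. The same is true of the set of rejecting states. Hence there is a map $\pi$ from centres to states of $D$ that sends each $V_j$, $j\ge1$, onto $\{q_i\mid\gamma_i=j\}$, and sends $V_0$ onto the rejecting states. For each state $q$ of $D$, fix a centre $\iota(q)$ with $\pi(\iota(q))=q$.

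**Embedding it in $Q$.** Define a DFA with state set $Q$, initial state $\varepsilon$, accepting set $V$, and the following transitions:

- $\delta(u,c)=uc$ whenever $uc\in Q$;
- $\delta(v,c)=v_c$ and $\delta(v_c,0)=\iota(\delta_D(\pi(v),c))$, for each centre $v$ and letter $c$;
- all remaining transitions are self-loops.

The first two items do not conflict, by Definition 3. The second defines no transition twice, because the sockets are disjoint and consist of distinct words. Let $H$ be the accepted language.

Each $u\in Q$ leads to state $u$. Therefore $H\cap Q=V$, and $\delta(u,c)\equiv_H uc$ for all $u\in Q$ and $c\in\Sigma$.

By induction on $|w|$, reading $\mu(w)$ from a centre $v$ leads to a centre $v'$ such that $w$ leads from $\pi(v)$ to $\pi(v')$ in $D$. Moreover, $v'\in V$ iff $\pi(v')$ is accepting. So if $v\in V$ and $\pi(v)=q_i$, then
$$v\,h(\alpha)\in H\iff\alpha\text{ is a prefix of }\gamma_i\gamma_{i+1}\cdots.$$

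For $v\in V_j$ we have $\gamma_i=j$, which gives $L_1\subseteq H$. The same equivalence and $H\cap Q=V$ give $H\cap L_2\subseteq V\,h(F_\gamma)$.

If no cell belongs to $V\,h(F_\gamma)$, then $H$ is consistent with the table. Lemma 1, applied to $H$ with $B=Q$ and the total function $\delta$, yields a model. ∎

### B.5 Proof of Theorem 3

By Lemma 3(1), some term $Q=Q_t$ of the blind sequence of $\rho$ has an $\ell$-frame. For the published rule, take instead $Q=Q_{3\ell}=\Sigma^{\le3\ell}$ with the frame of Lemma 3(2). Consider $\mathcal I(Q,F_{\mathrm{qry}})$. By Lemma 4, it has a separator of index at most $20\ell+2k+1\le n$.

**Every run makes $\mathcal C_{Q,S}$ unsatisfiable.** In any word $\gamma^\omega$, two consecutive occurrences of the largest letter delimit a factor in $F_{\mathrm{qry}}$. By Lemma 5, no separator is covered by $Q$.

By Lemma 4, $P_r=Q_r\subseteq Q$ in each round $r\le t$. So no hypothesis of these rounds is valid. Rounds are finite, hence the run reaches round $t$ and ends it with a set $S$ for which $\mathcal C_{Q,S}$ is unsatisfiable.

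**The words of $Z_{\ell-1}$.** By induction on $j$, the set $Z_j$ consists of $2^{2^{j-2}}$ words of length $3\cdot2^{j-2}-1$, each using exactly the letters $[1..j]$.

These words have no factor in $F_{\mathrm{qry}}$. This is clear for $j=2$. For $j\ge3$, the letter $j$ occurs only once, and a forbidden factor with smaller end letters cannot contain $j$. Such a factor would therefore lie inside a word of $Z_{j-1}$.

Let $z\in Z_{\ell-1}$ and $\gamma=\ell z$. A forbidden factor of $\gamma^\omega$ whose end letters are smaller than $\ell$ would lie inside $z$. So $F_\gamma=\{\ell z\ell\}$. The word $\gamma$ contains every letter and has length $3\cdot2^{\ell-3}\le2^\ell$.

**Each $z$ needs its own counterexample.** By Lemma 6, some cell $ps$, with $p\in Q\cup Q\Sigma$ and $s\in S$, equals $v\,h(\ell z\ell)$ for some $v\in V$.

Every proper prefix of $p$ is in $Q$, whereas the prefix $vY$ of this cell is not. Hence $p$ is a prefix of $vY$, and thus of $v\,h(\ell)$. It follows that $s$ ends with $h(z\ell)$. Being non-empty, $s$ is a suffix of a counterexample, which also ends with $h(z\ell)$.

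The words $h(z\ell)$ for $z\in Z_{\ell-1}$ are distinct and have equal length, so no word ends with two of them. The run has therefore added at least $2^{2^{\ell-3}}$ suffixes and received at least as many distinct counterexamples. As $\mathtt{VAL}$ is a function, these answer distinct validity queries.

**Size of the instance for the published rule.** A DFA for $L_1$ only has to store $j$, once it has read $0^{j-1}1$, and the number of letters read. It has $O(\ell(\ell+\lambda))=O(\ell^2)$ states.

Suppose that $F$ has a DFA with $N_F$ states. Then $h(F)$ has a DFA with $O(\lambda N_F)$ states, built as follows. Give each state an outgoing path spelling $\mu(y\tau y\,0^{\ell-1})$ and an incoming path spelling $\mu(0^{\ell-1})$. For each transition from $q$ to $q'$ on $j$, add a branch spelling $\mu(1)$. It leaves the outgoing path of $q$ after $\mu(y\tau y\,0^{j-1})$, and joins the incoming path of $q'$ where $\mu(0^{\ell-j})$ remains to be read. Missing transitions go to a rejecting sink.

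A DFA for $L_2$ uses $O(\ell)$ states to read the first $3\ell-1$ letters, accepting all shorter words and testing whether these letters form a word of $V$. It continues with a DFA for $\Sigma\cup h(F)$ if they do, and with a DFA for $\Sigma^{\le1}$ otherwise. So $L_2$ has index $O(\ell N_F)$.

For $F_{\mathrm{qry}}$ it suffices to remember the first letter, so $N_F\le\ell+3$ and $L_2$ has index $O(\ell^2)$. ∎

### B.6 Proof of Theorem 4

Choose $Q=Q_t$ and its frame as in Appendix B.5, and consider $\mathcal I(Q,F_{\mathrm{out}})$. By Lemma 4, it has a separator of index at most $n$.

**Periodic words avoiding $F_{\mathrm{out}}$.** Extend $\gamma^\omega$ periodically to all integer positions, which does not change its factors. It avoids $F_{\mathrm{out}}$ iff, for each $j<\ell$, the letter $j$ alternates with larger letters in the subsequence of letters that are at least $j$.

In that case, by induction on $j\le\ell$, the positions carrying a letter at least $j$ form exactly one residue class modulo $2^{j-1}$. Taking $j=\ell$ shows that $2^{\ell-1}$ divides $|\gamma|$. By Lemma 5, every separator covered by $Q$ has index at least $2^{\ell-1}$.

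Conversely, let $\gamma$ be the word of length $2^{\ell-1}$ whose $i$-th letter, for $i\ge1$, is one plus the exponent of $2$ in $i$. It contains every letter of $[1..\ell]$. For $j<\ell$, the letters of $\gamma^\omega$ that are at least $j$ occupy the multiples of $2^{j-1}$, and $j$ occupies the odd multiples. So $F_\gamma=\emptyset$. By Lemma 6, $\mathcal C_{Q,S}$ is satisfiable for every $S$.

**The run.** By Lemma 4, $P_r=Q_r$ in each round $r\le t$ that is reached. Rounds are finite and round $t$ cannot end with a core. Thus the run stops in a round $r\le t$ and returns a separator covered by $Q$. Its index is at least $2^{\ell-1}$.

**Size of the instance for the published rule.** Whether a word $i\alpha i'$ belongs to $F_{\mathrm{out}}$ depends only on $i$, $i'$ and the largest letter of $\alpha$, taken to be $0$ if $\alpha$ is empty. A DFA can store the first letter, the largest later letter, and one acceptance bit. So $N_F=O(\ell^2)$, and the constructions of Appendix B.5 give DFAs with $O(\ell^3)$ states for $L_1$ and $L_2$. ∎

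## C Correctness of the Bounded Variant

### C.1 Proof of Theorem 5

We adapt the proof of [9, Lemma 1]. Let $T$ be a target of index $n$. We claim that, in each round $r$ that is reached, $P_r$ contains a tree $B_r$ of $r+1$ pairwise $\equiv_T$-inequivalent words. For $r=0$, take $B_0=\{\varepsilon\}$.

Suppose that $B_r$ exists and that round $r$ ends with a core. For $p\in B_r$ and $a\in\Sigma$, let $\delta(p,a)$ be the word of $B_r$ equivalent to $pa$, if there is one. This word is unique, and it is $pa$ when $pa\in B_r$.

The valuation given by Lemma 1 has basis $B_r$, so it satisfies the cardinality constraint. It must therefore violate a clause of the core. This clause is some $\mathrm{clos}_{p,a}$ such that $p\in B_r$ and $pa$ is equivalent to no word of $B_r$. Then $pa\in P_{r+1}$, and $B_{r+1}=B_r\cup\{pa\}$ proves the claim.

Since $\equiv_T$ has only $n$ classes, round $n$ is never reached. Rounds are finite, so the run stops in some round $r\le n-1$. It returns a DFA for a target with at most $r+1$ states. By minimality of $n$, we have $r=n-1$ and the DFA has exactly $n$ states.

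Every submitted hypothesis has index at most $n$, and there are at most $2^nn^{kn}$ such languages. ∎
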